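# A Simpler Analysis of Maximum Defective Clique Search

Claude

*Autonomous unpublished manuscript*

A $k$-defective clique is a vertex set that misses at most $k$ edges. Dai, Li, Cui and Wang (SIGMOD 2024) gave a branch-and-bound algorithm for finding a largest one in a graph with $n$ vertices and $m\ge1$ edges. Their main theorem bounds its running time by $O(m\gamma_k^n)$ for $k\ge1$, where $\gamma_k<2$ is the largest real root of $x^{k+3}-2x^{k+2}+x^2-x+1$. We give a short, self-contained proof of this theorem, for the same algorithm and with a hidden constant independent of $k$. Branches that create a missing edge occur at most $k$ times on any path, so they can be counted crudely. The other branches satisfy one weight inequality between a call and its children. The proof also shows that the algorithm makes only $O(n^{3k+1}\alpha^n)$ calls, where $\alpha=3^{1/3}$ for $k\in\{1,2\}$ and $\alpha=15/8$ for $k\ge3$. For each fixed $k\ge1$, this is exponentially smaller than $\gamma_k^n$.

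CCS Concepts: • **Theory of computation → Branch-and-bound**.

Additional Key Words and Phrases: $k$-Defective clique, Pivoting, Measure and conquer

## 1 Introduction

Cliques are the basic model of a tightly connected group in a network, but one unrecorded edge is enough to destroy a clique. The $k$-defective clique tolerates $k$ such omissions. It was introduced to predict protein interactions [12], and finding a largest one is NP-hard.

Several exact algorithms improve on exhaustive search. Chen et al. [3] obtained an exponential base below 2 for each fixed $k$, and Chang [1, 2] lowered it twice. Dai et al. [4] combined reduction rules with pivoting to reach the base $\gamma_k$, which is about 1.466, 1.755 and 1.889 for $k=1,2,3$. Smaller bases are known for other algorithms [6, 8, 11] (see Sec. 5). For the algorithm of Dai et al., the only analysis we know is the proof sketch of their Theorem 3.3.

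That argument measures a call by its number of candidate vertices. A binary branching step may remove just one candidate on each side, so one step does not give a base below 2. The argument therefore follows up to $k$ successive calls and derives a recurrence of order $k+2$. It then combines this with a second recurrence for pivoting. The difficulty lies in tracking which rule follows which.

**Contribution.** We prove the theorem of Dai et al. by comparing each call only with its children.

*A one-step inequality.* We weight candidates by their number of non-neighbors in the current solution. The children that create no missing edge then weigh at most as much, in total, as their parent (Lemma 2). All other children together cost a factor $O(n^{3k})$.

*The full time bound.* For $k\ge1$ and $m\ge1$, we deduce the bound $O(m\gamma_k^n)$ with an absolute constant (Theorem 4.2). The number $\gamma_k$ enters only in this last comparison. The constant we obtain is large, and we make no claim about practical speed.

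No lemma of [4] is used. For completeness we also prove that the algorithm is correct, although the time analysis does not need this.

## 2 Problem Definition

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices and $m\ge1$ edges, so $n\ge2$. For $X\subseteq V$, let $\overline N_v(X)$ be the set of vertices of $X\setminus\{v\}$ not adjacent to $v$, and put $\overline d_v(X)=|\overline N_v(X)|$. Let $\overline d(X)$ be the number of non-adjacent pairs in $X$.

*Definition 1 ($k$-defective clique [12]).* A set $X\subseteq V$ is a $k$-defective clique if $\overline d(X)\le k$.

**Problem definition.** The input is $G$ and an integer $k\ge1$. The output is a $k$-defective clique with as many vertices as possible.

## 3 The Search Framework

### 3.1 Branching Rules

An *instance* $I=(S,C)$ consists of a $k$-defective clique $S$ and a set $C\subseteq V\setminus S$ of *candidates*, such that $\overline d(S\cup\{u\})\le k$ for each $u\in C$. The *cost* of a candidate $u$ is $c(u)=\overline d_u(S)$, and $D$ denotes the set of candidates of positive cost. Adding and discarding a candidate $u$ give the instances

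$$I+u=\bigl(S\cup\{u\},\ \{x\in C\setminus\{u\}:\overline d(S\cup\{u,x\})\le k\}\bigr),\qquad I-u=(S,\,C\setminus\{u\}).$$

**Algorithm 1:** The search framework of Dai et al. [4, Algorithm 1]

```
Set S* ← ∅, call Branch(∅, V), and return S*.

Function Branch(I = (S, C))
 1  if C = ∅ then { if |S| > |S*| then S* ← S;  return }
 2  if some v ∈ C has c(v) ≤ 1 and c(v) + d̄_v(C) ≤ 2 then      // reduction
 3      P ← N̄_v(C);  Branch(I + v)
 4      if c(v) + |P| = 2 and d̄(S ∪ P) = d̄(S) then
 5          Branch(S ∪ P, {x ∈ C \ P : x is adjacent to all of P})
 6  else if |D| + d̄(S) ≥ k or all costs are at least 2 then     // binary
 7      v ← a candidate of largest cost;  Branch(I + v);  Branch(I − v)
 8  else                                                         // pivoting
 9      v ← a candidate minimizing d̄_v(C) among those of cost ≤ 1
10      P1 ← {v} ∪ {u ∈ N̄_v(C) : c(u) < c(v)};  P2 ← N̄_v(C) \ P1;  J ← I
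11      foreach u ∈ P1 do { Branch(J + u);  J ← J − u }
12      foreach u ∈ P2 do
13          J' ← J + u
14          foreach candidate w of J' with w ∈ P2 and (u, w) ∈ E do
15              Branch(J' + w);  J' ← J' − w
16          J ← J − u
```

Lines 2–5 write out the three reduction rules of [4]. That paper counts a vertex as its own non-neighbor, so its threshold 3 becomes 2 here. Line 7 follows the branching rule in the text of [4, Sec. 3.3]. The pseudocode there chooses from $D$, which is equivalent whenever $D\ne\emptyset$. Our proofs allow arbitrary tie-breaking and arbitrary orders within the loops.

### 3.2 Correctness

A *solution* of $(S,C)$ is a $k$-defective clique $X$ with $S\subseteq X\subseteq S\cup C$. The next lemma merges the exchange arguments of [4, Secs. 3.1–3.2].

*Lemma 1. Let $v$ be a candidate with $c(v)\le1$ that lies in no largest solution. Let $X$ be a largest solution and $Y=X\cap\overline N_v(C)$. Then $Y\neq\emptyset$, and $\overline d_u(X)\le c(v)+|Y|-2$ for all $u\in Y$.*

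PROOF. Suppose $Y=\emptyset$, so $\overline d_v(X)\le1$. If some $x\in X\setminus S$ has a non-neighbor in $X$, replacing $x$ by $v$ gives a largest solution containing $v$. Otherwise $\overline d(X\cup\{v\})=\overline d(S\cup\{v\})\le k$, so $X$ is not largest. Both are contradictions.

Replacing $u\in Y$ by $v$ removes $\overline d_u(X)$ missing edges and creates $c(v)+|Y|-1$. The result is not a solution, so the second number exceeds the first. □

THEOREM 3.1. *Algorithm 1 returns a maximum $k$-defective clique.*

PROOF. Every child is an instance with fewer candidates. It suffices to show that, when $C\ne\emptyset$, some child keeps a largest solution. This is clear for the binary rule.

For the reduction rule, suppose $I+v$ keeps none. Lemma 1 then forces $Y=P$, $c(v)+|P|=2$, and $\overline d_u(X)=0$ for all $u\in P$. Hence line 5 is executed and keeps $X$.

For the pivoting rule, a solution that meets $P_1$ is kept in line 11 at its first vertex in $P_1$. If no largest solution meets $P_1$, Lemma 1 gives $\emptyset\ne Y\subseteq P_2$. Let $u$ be the first vertex of $Y$ visited in line 12. Since $c(u)\ge c(v)$, we have $\overline d_u(Y)\le\overline d_u(X)-c(u)\le|Y|-2$. Thus $u$ has a neighbor in $Y$, and line 15 keeps $X$ at the first such neighbor. □

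## 4 Complexity Analysis

In this section, we first prove the one-step inequality and then sum it over the search tree.

### 4.1 A Weight Inequality

We choose two constants $\alpha>\beta\ge1$. Each choice is made for the property displayed beside it:

$$k\le2:\qquad(\alpha,\beta)=(3^{1/3},\,1),\qquad t\le\alpha^t\ \text{ for all integers }t\ge1;\tag{1}$$

$$k\ge3:\qquad(\alpha,\beta)=(15/8,\,8/7),\qquad\sum_{i\ge1}\alpha^{-i}=\beta.\tag{2}$$

*Definition 2 (Weight).* In an instance $I=(S,C)$, a candidate of cost 0 has weight $\alpha$, a candidate of cost 1 has weight $\beta$, and every other vertex has weight 1. Let $W(I)$ be the product of these weights. A child $I'=(S',C')$ has *ratio* $W(I')/W(I)$, and it is *free* if $\overline d(S')=\overline d(S)$.

From parent to child, costs can only rise and candidates can only leave. So no vertex gains weight. Every ratio is therefore at most 1, and we may bound a ratio by examining any subset of the vertices.

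*Lemma 2. In every call, the ratios of the free children sum to at most 1.*

PROOF. We may assume that there are at least two free children. Costs refer to the parent unless stated otherwise. A free child adds only vertices of cost 0.

**(1) Reduction rule.** Both children are free, so $c(v)=0$ and $P$ consists of two vertices of cost 0. In $I+v$, these two have weight at most $\beta$. In the other child, they and $v$ have all left $C$. The sum is at most $(\beta^2+1)/\alpha^3<1$.

**(2) Binary rule.** Since $I+v$ is free, the largest cost is 0. Hence $D=\emptyset$, and line 6 gives $\overline d(S)=k$. The test in line 2 failed, so $v$ has at least three non-neighbors in $C$. None of them remains a candidate in $I+v$. The sum is at most $\alpha^{-1}+\alpha^{-4}\le4/(3\alpha)<1$.

**(3) Pivoting rule.** Let $u_1,\dots,u_q$ be the cost-0 vertices of $\overline N_v(C)$, in the order in which line 11 or line 12 visits them. Having two free children requires $q\ge2$. The choice of $v$ gives $\overline d_{u_i}(C)\ge\overline d_v(C)\ge q$, and the failed test in line 6 gives $|D|\le k-1$. Therefore

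$$\text{if }k\le2,\text{ each }u_i\text{ has at least }q-1\text{ non-neighbors of cost 0 in }C.\tag{3}$$

*Case $c(v)=1$.* The free children are those of line 11 that add some $u_i$.

- If $k\ge3$, then in this child $u_1,\dots,u_i$ have left $C$, and $v$ has either left or acquired cost 2. By (2), the sum is at most $\beta^{-1}\sum_{i\ge1}\alpha^{-i}=1$.
- If $k\le2$, then $u_i$ and the non-neighbors in (3) drop to weight 1. By (1), the sum is at most $q\alpha^{-q}\le1$.

*Case $c(v)=0$.* The child $I+v$ has ratio at most $\alpha^{-1}(\beta/\alpha)^q$. Every other free child adds a pair $u_i,w_j$, where $w_1,w_2,\dots$ are the cost-0 vertices visited, in order, by the inner loop for $u_i$. These are neighbors of $u_i$ among $u_{i+1},\dots,u_q$, so $i+j\le q$.

- If $k\ge3$, we use that $v,u_1,\dots,u_i,w_1,\dots,w_j$ have left $C$. By (2) and $q\ge2$, the sum is at most
$$\frac{\beta^2}{\alpha^3}+\sum_{i,j\ge1}\alpha^{-1-i-j}=\frac{\beta^2}{\alpha^3}+\frac{\beta^2}{\alpha}<0.2+0.7<1.$$
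- If $k\le2$, then $u_i$, its neighbors $w_1,\dots,w_j$ and its non-neighbors in (3) drop to weight 1. The ratio is thus at most $\alpha^{-q-j}$. For each $j$ there are at most $q-j\le\alpha^{q-j}$ choices of $i$. Put $z=\alpha^{1-q}\in(0,1)$. Since $\alpha^2>2.08$, the sum is at most
$$\alpha^{-q-1}+\sum_{j=1}^{q-1}\alpha^{-2j}=\frac z{\alpha^2}+\frac{1-z^2}{\alpha^2-1}\le\frac z2+0.93\,(1-z^2).$$
The maximum of this quadratic is $0.93+1/(16\cdot0.93)<1$. □

The following example shows what the weight detects.

*Example 1. Let $G$ be two disjoint triangles and $k=1$. The root has weight $\alpha^6=9$ and pivots on some vertex $v$. The child $I+v$ loses only one candidate, but its weight falls to $\alpha^2$, because the other triangle acquires cost 1. The three remaining children have weights $\alpha$, $1$ and $1$. All four are free, and their total weight is below 6.*

### 4.2 The Time Bound

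THEOREM 4.1. *For $k\ge1$ and $n\ge2$, Algorithm 1 makes at most $e(n+1)n^{3k}\alpha^n$ calls, with $\alpha$ as in (1) and (2).*

PROOF. Let $\Phi(I)=n^{3(k-\overline d(S))}W(I)$, so that $\Phi(I)\ge1$. A call has at most $n^2$ children, and each non-free child $I'$ has $\Phi(I')\le\Phi(I)/n^3$. By Lemma 2, the values of $\Phi$ over all children therefore sum to at most $(1+1/n)\Phi(I)$.

The root has $\Phi=n^{3k}\alpha^n$, and the depth is at most $n$. Hence each of the at most $n+1$ levels contains at most $(1+1/n)^nn^{3k}\alpha^n$ calls. □

Since $\alpha<\gamma_k$, as checked below, this already gives the main theorem for every fixed $k$. When $k$ is large compared with $\log n$, the trivial bound $2^n$ takes over.

THEOREM 4.2 ([4, Theorem 3.3]). *Let $k\ge1$ and $m\ge1$, and let $\gamma_k$ be the largest real root of $x^{k+3}-2x^{k+2}+x^2-x+1$. Algorithm 1 runs in $O(m\gamma_k^n)$ time. The hidden constant does not depend on $k$.*

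PROOF. Keep $S$ on a stack, and pass $\overline d(S)$ and the costs along with $C$. A call with $s$ candidates then performs $O((s+1)^3)$ operations of its own, counting an adjacency test as one operation. In addition, $S^*$ is overwritten at most $n$ times, which takes $O(n^2)$ operations in total. An adjacency test takes $O(m)$ time even on unsorted adjacency lists. So it suffices to bound the number of operations by $O(\gamma^n)$, where $\gamma=\gamma_k$.

Write the polynomial as $f_k(x)=x^2-x+1-(2-x)x^{k+2}$. It is positive for $x\ge2$, and for $1<x<2$ it decreases as $k$ grows. Direct evaluation gives $f_1(1.45)<0$ and $f_3(1.88)<0$. Thus $1.45<\gamma<2$, and $\gamma>1.88$ when $k\ge3$. In all cases $\gamma>1.002\,\alpha$.

**(1) $k\le2\log_2n$.** By Theorem 4.1, the number of operations is
$$O(n^{3k+4}\alpha^n)=O\bigl(n^{6\log_2n+4}\,1.002^{-n}\,\gamma^n\bigr)=O(\gamma^n).$$

**(2) $k>2\log_2n$.** From $f_k(\gamma)=0$ and $\gamma>\sqrt2$, we get $2-\gamma\le\gamma^{-k}<1/n$. Hence $2^n\le e\gamma^n$.

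The children $(S',C')$ of any call satisfy $\sum2^{|C'|}\le2^{|C|}$. This is clear when there are at most two. Under pivoting, the $i$-th vertex $u$ visited in lines 11–12 yields either one child with at most $|C|-i$ candidates, or a sequence of children whose $j$-th has at most $|C|-i-j$. Either way it contributes at most $2^{|C|-i}$.

No call with exactly $s$ candidates is an ancestor of another such call, so there are at most $2^{n-s}$ of them. The number of operations is therefore $O\bigl(\sum_s2^{n-s}(s+1)^3\bigr)=O(2^n)=O(\gamma^n)$. □

**Remark.** With an adjacency matrix, each adjacency test takes constant time, and the same proof gives $O(\gamma_k^n)$ without the factor $m$. Also, $\gamma_k$ tends to 2 as $k$ grows, whereas Theorem 4.1 gives a base of at most $15/8$ for every fixed $k\ge1$. We do not treat the separate statement for $k=0$ in [4, Theorem 3.4].

## 5 Related Works

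**Maximum defective clique search.** Chang [1, 2], like Dai et al., analyzes chains of successive calls. Yang et al. [11] add a polynomial-time solver for certain subproblems and a new branching rule. Their algorithm has bases 1.381, 1.705 and 1.867 for $k=1,2,3$.

**Paying separately for missing edges.** The idea of spending a factor $n^{O(k)}$ on the missing edges is not ours. Such factors appear in the bounds of Koana et al. [7] and Chang [2]. The closest works are those of Luo et al. [8] and Jang et al. [6]. Luo et al. enumerate the endpoints of the missing edges and call a maximum clique algorithm, which gives base 1.20 for constant $k$. Jang et al. build cliques first and obtain a search space of size $O(3^{n/3}n^k)$.

If one only asks for *some* algorithm with running time $O(m\gamma_k^n)$, a variant of the observation of Luo et al. suffices. Try each of the at most $n^{2k}$ ways to add up to $k$ edges to $G$, and find a maximum clique in each resulting graph. To do so, take a vertex with the fewest non-neighbors, say $t-1$, and branch on which of these $t$ vertices is in the clique. Each branch removes at least $t$ vertices, so there are at most $3^{n/3}$ leaves. Use exhaustive search instead when $k>2\log_2n$. The two estimates in the proof of Theorem 4.2 then give the bound.

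Those algorithms are designed to handle missing edges in a separate phase. Algorithm 1 interleaves both kinds of branches and may pivot on a vertex of positive cost. Lemma 2 shows that the separation can still be made in the analysis.

**Maximum clique search and weighted measures.** The inequality $t\le3^{t/3}$ underlies the Moon–Moser bound [9] and the analysis of pivoting by Tomita et al. [10]. Weighting vertices by their state is the measure-and-conquer method of Fomin et al. [5].

## 6 Conclusion

We proved that the search framework of Dai et al. runs in $O(m\gamma_k^n)$ time for all $k\ge1$ and $m\ge1$, with an absolute constant. The proof replaces recurrences over chains of calls by one inequality for the children that create no missing edge. For each fixed $k\ge1$, it also gives a smaller exponential base for the unchanged algorithm.
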